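# Which First-Differences Are Randomly Assigned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider a panel with a continuous treatment whose effect may be nonlinear and may vary across units and periods. For any number of periods, I find all the fixed-effects estimands that are weakly causal when selection into treatment is restricted period by period, while the treatment's persistence may differ freely across units. These estimands compare units crossing a quantile of the treatment upwards with units crossing it downwards. One exists if and only if selection at some quantile is the same in two periods. First-difference and two-way fixed effects regressions belong to this class if and only if, given the confounders, the demeaned treatment has the same distribution in every period. Instrumenting the treatment's change by the change in its rank is valid under any time-invariant selection, and requires no parallel trends, stayers or tuning parameter.

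## 1 Introduction

Researchers take first differences to remove confounding that is stable over time. Argañaraz, de Chaisemartin and Lei (2024), hereafter ACL, show that this can backfire when the treatment is non-binary and its effect evolves. The coefficient $\beta$ in the first-difference (FD) regression of $\Delta Y$ on $\Delta D$ may weight one period's effect negatively, even with randomized treatment paths. It is then not weakly causal (Blandhol et al., 2022): it can be negative while all effects are positive.

ACL note that the literature lacks conditions guaranteeing that $\beta$ is weakly causal in such designs. They propose another coefficient, $\beta_{D_1}$, which controls for $E(\Delta D|D_1)$ and is valid if $D_2$ is random given $D_1$. But that condition typically fails when a permanent unobservable drives the treatment in both periods, the very case that motivates differencing. This paper determines what can be learned in that case.

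The idea can be seen in a simple model. Let $A$ be an unobserved confounder, and suppose that for $t\in\{1,2\}$,
$$Y_t=\alpha_t(A)+S_t(A)D_t,\qquad D_t=h_t(A+\varepsilon_t).\tag{1}$$
The functions $\alpha_t$ and $S_t$ are arbitrary, so trends are not parallel. The $h_t$ are strictly increasing. The shocks $\varepsilon_t$ are independent of $A$, have the same continuous distribution, and may be serially correlated. Let $R_t\in(0,1)$ be the unit's rank in the distribution of $D_t$. For every $c\in(0,1)$,
$$P(R_1<c\le R_2|A)-P(R_2<c\le R_1|A)=P(R_2\ge c|A)-P(R_1\ge c|A)=0.$$
Thus, among units that cross the $c$-th quantile, the direction of the crossing is a fair coin toss. Upward crossers are more treated than downward crossers at period two, and less treated at period one. Comparing their outcome evolutions therefore adds the two periods' effects, with positive signs. Averaging over $c$ gives
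$$\beta_R=\frac{E(\Delta R\,\Delta Y)}{E(\Delta R\,\Delta D)},\tag{2}$$
the FD coefficient with $\Delta D$ instrumented by the change in ranks. Theorem 1 shows that $\beta_R$ is a convex combination of effects in a fully nonparametric model.

The main result, Theorem 2, is the converse. Fix any number of periods and any distribution of the confounders and treatments that satisfies an overlap condition. Suppose that each period's treatment is unconfounded given $A$. Consider all estimands that are linear in the outcomes and eliminate unit fixed effects, with weights that are arbitrary functions of the treatment path. *Such an estimand is weakly causal if and only if it is a mixture of crossing comparisons, made at quantiles where selection on $A$ does not change.* No stationarity is assumed in that theorem: the form of the estimand and the assumption that justifies it are both conclusions.

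This yields a necessary and sufficient condition for FD and two-way fixed effects (TWFE) regressions to be weakly causal (Corollary 1). It also implies that with two periods, nonlinear methods cannot do better at signing the effect (Theorem 3).

The converse concerns researchers who do not restrict how the treatment's persistence varies with unobservables. Restrictions of that kind, such as ACL's conditional randomization, can justify other estimands.

### Numerical example

In the data of Acemoglu et al. (2016), ACL report a coefficient of $0.74$ in the regression of $\Delta D$ on $D_1$, and a weight of $-0.30$ on the period-one effect. Model (1) matches both numbers if $D_1=A+\varepsilon_1$ and $D_2=\lambda(A+\varepsilon_2)$, with independent centered normal variables, $V(A)=\rho=0.782$, $V(\varepsilon_t)=1-\rho$ and $\lambda=2.224$.

Let $\Delta Y=\gamma A+S_2D_2-S_1D_1$, with constant $S_t$. The coefficients on $\gamma$ in $\beta$ and $\beta_{D_1}$ are $(\lambda-1)\rho/(1+\lambda^2-2\lambda\rho)$ and $\rho/(\lambda+\lambda\rho)$, and $\beta_R=(S_1+\lambda S_2)/(1+\lambda)$. Hence
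$$\beta=-0.30S_1+1.30S_2+0.39\gamma,\qquad \beta_{D_1}=S_2+0.20\gamma,\qquad \beta_R=0.31S_1+0.69S_2.$$
Only $\beta_R$ is free of both negative weights and confounding. This is a calibration: I do not re-estimate anything on those data.

### Related literature

Design-based justifications of fixed-effects regressions are available for randomized binary treatments (Athey and Imbens, 2022), and for specifications whose controls span the expected treatment (Borusyak and Hull, 2024). With latent confounders, Altonji and Matzkin (2005) use exchangeability, and Arkhangelsky and Imbens (2022) use a sufficient statistic. Both restrict the joint distribution of the treatment path. J. Chen (2024) starts from a given regression with a finitely-valued treatment, and finds the designs under which it estimates a causal contrast. Theorem 2 solves for the estimands and the designs together, with a continuous treatment.

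Huber (2026) assumes that the confounder enters the treatment additively. He handles heterogeneous effects under a random-walk or a stochastic-monotonicity condition, and points out that conditioning on the lagged treatment can create a bias, as it does in the example above. His double robustness result for TWFE requires effects that are constant over time and across doses. None of those restrictions is needed here.

Time-invariant selection in ranks is the stationarity condition of D'Haultfœuille, Hoderlein and Sasaki (2023), applied to a permanent unobservable. Z. Chen (2026) uses a related copula condition. Both papers exploit changes in the treatment's marginal distribution, and require that time affect all outcomes through a common increasing transformation. I exploit units' mobility within the distribution, and leave the effect of time unrestricted. Difference-in-differences estimators for this setting instead rely on parallel trends, together with stayers, quasi-stayers or functional forms (de Chaisemartin et al., 2022, 2024).

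Several ingredients of Theorem 1 are classical. With a binary exposure, comparing the two kinds of switchers underlies the case-crossover design (Maclure, 1991). Ranks were used as instruments by Durbin (1954). Integrating over thresholds is as in Yitzhaki (1996), and the sign of the weights reflects the Hardy–Littlewood rearrangement inequality. To my knowledge, the causal interpretation of (2) and the characterizations in Theorems 2 and 3 are new.

## 2 Set-up

**Panel.** We observe outcomes $Y_1,\dots,Y_T$ and treatments $D=(D_1,\dots,D_T)$ for $G$ i.i.d. units, with $T\ge2$. The distribution function $F_t$ of $D_t$ is continuous, and $Q_t$ is its quantile function. The rank $R_t=F_t(D_t)$ is uniform, and $R_t\ge c$ if and only if $D_t\ge Q_t(c)$. As in ACL, effects are static: $Y_t=Y_t(D_t)$.

**Causal model.** Let $A$ be a latent type, of any dimension.

**Assumption 1.** *For every $t$,*
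$$Y_t(d)=\theta+y_t(d)+u_t,\qquad E(u_t|D)=0,\qquad D_t\perp\!\!\!\perp y\mid A,$$
*where $y=(y_1,\dots,y_T)$ is a vector of measurable random functions and $\theta$ is an unrestricted unit fixed effect.*

Alone, this assumption is vacuous, as one can take $u_t=0$ and $A=y$. It gets its content from restrictions on the distributions of $D_t$ given $A$.

The independence is imposed period by period. Equivalently, the whole path is unconfounded given a finer type, such as $(A,y)$, whose extra component may affect the treatment's serial dependence but not its marginal distributions. For instance, units with large effects may have more persistent treatments.

**Crossings and balanced quantiles.** For $t\ne s$ and $c\in(0,1)$, let
$$I_{ts}(c)=1\{R_t\ge c\}-1\{R_s\ge c\},\qquad \delta_{ts}(c,A)=E(I_{ts}(c)|A).$$
The variable $\delta_{ts}(c,A)$ has mean zero, and measures the change in selection at quantile $c$. Call $c$ *balanced* for $(t,s)$ if $\delta_{ts}(c,A)=0$ almost surely, and let $\mathcal B_{ts}$ be the set of such quantiles. This set is closed in $(0,1)$, because $E|I_{ts}(c)-I_{ts}(c')|\le2|c-c'|$. All quantiles are balanced for all pairs of periods if and only if the following holds.

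**Assumption 2 (time-invariant selection).** *The distribution of $R_t$ given $A$ does not depend on $t$.*

Assumption 2 holds if $D_t=h_t(f(A,\varepsilon_t))$, where $h_t$ is strictly increasing, $f$ is arbitrary, and $\varepsilon_t|A$ has the same distribution in every period. ACL's model with randomly assigned paths satisfies Assumptions 1 and 2 with $A$ constant. So does the textbook fixed-effects model with strictly exogenous errors.

**Weakly causal estimands.** A *fixed-effects estimand* is a quantity
$$L_w=E\Big(\sum_t w_t(D)Y_t\Big),\qquad\text{where } E|w_t(D)|<\infty\text{ and }\sum_tw_t=0.$$
The last condition eliminates $\theta$. The associated coefficient is $\beta_w=L_w/E(\sum_tw_tD_t)$. FD and TWFE coefficients have this form, and so does $\beta_{D_1}$. The function $w$ may be chosen with full knowledge of the distribution of $(A,D)$.

**Definition 1.** *Given the distribution of $(A,D)$, the weights $w$ are weakly causal if $E(\sum_tw_t(D)y_t(D_t))\ge0$ for every vector $y$ of uniformly bounded nondecreasing functions satisfying Assumption 1.*

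Applied to $y$ and $-y$, the definition implies that the estimand is zero when the treatment has no effect.

## 3 Crossing comparisons are weakly causal if selection does not change over time

Let $\mu_{ts}$, $t\neq s$, be nonnegative measures on $(0,1)$, finite on compact sets. Define *crossing weights* by
$$w_t=\sum_{s\ne t}\int I_{ts}(c)\,\mu_{ts}(dc),\qquad\text{where }\ \sum_{s\ne t}\mu_{ts}=\sum_{s\ne t}\mu_{st}\ \text{ for every }t.\tag{3}$$
Any symmetric choice $\mu_{ts}=\mu_{st}$ is allowed. For every bounded measurable $f$,
$$\sum_{t\ne s}\int I_{ts}(c)f(c)\,\mu_{ts}(dc)=\sum_t\int_{(\min_jR_j,\,R_t]}f\;d\Big(\sum_{s\ne t}\mu_{ts}-\sum_{s\ne t}\mu_{st}\Big)=0.\tag{4}$$
In particular, $\sum_tw_t=0$. With two periods, crossing estimands are the quantities $E[(\psi(R_2)-\psi(R_1))\Delta Y]$ with $\psi$ nondecreasing.

Define the unit's slope between its actual treatment and the $c$-th quantile, and a nonnegative weight:
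$$S_t(c)=\frac{Y_t(D_t)-Y_t(Q_t(c))}{D_t-Q_t(c)},\qquad \omega_{ts}(c)=|I_{ts}(c)|\,|D_t-Q_t(c)|.$$

**Theorem 1.** *Suppose that Assumption 1 holds, that $w$ is given by (3), and that*
$$\sum_{t\ne s}\int E\Big[|I_{ts}(c)|\big(|u_t|+|y_t(D_t)|+|y_t(Q_t(c))|\big)\Big]\mu_{ts}(dc)<\infty.\tag{5}$$

1. *One has*
$$L_w=\sum_{t\ne s}\int E[\omega_{ts}(c)S_t(c)]\,\mu_{ts}(dc)+\sum_{t\ne s}\int E[\delta_{ts}(c,A)\,y_t(Q_t(c))]\,\mu_{ts}(dc).$$
2. *Suppose also that each $\mu_{ts}$ is concentrated on $\mathcal B_{ts}$, and that (5) holds for $y_t(d)=d$. Then, whenever the denominator is not zero,*
$$\beta_w=\frac{\sum_{t\ne s}\int E[\omega_{ts}(c)S_t(c)]\,\mu_{ts}(dc)}{\sum_{t\ne s}\int E[\omega_{ts}(c)]\,\mu_{ts}(dc)}.$$

**Proof**

If $I_{ts}(c)=1$ then $D_t\ge Q_t(c)$, and if $I_{ts}(c)=-1$ then $D_t<Q_t(c)$. Hence $I_{ts}(c)(D_t-Q_t(c))=\omega_{ts}(c)$. Each of the two indicators in $I_{ts}(c)$ involves a single period, so Assumption 1 gives $E(I_{ts}(c)|A,y)=\delta_{ts}(c,A)$. Therefore, for $\mu_{ts}$-almost every $c$,
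$$E[I_{ts}(c)y_t(D_t)]=E[\omega_{ts}(c)S_t(c)]+E[\delta_{ts}(c,A)y_t(Q_t(c))].\tag{6}$$
Integrate (6) and sum over $t\ne s$. Point 1 follows, since $\sum_tw_t=0$ and $E(w_tu_t)=0$.

In Point 2, the second term of Point 1 vanishes. The denominator is obtained by applying Point 1 to $Y_t(d)=d$ and using $E[\delta_{ts}(c,A)]=0$. **QED.**

**Differencing ranks never creates negative weights.** Let $T=2$, and let $\mu_{12}=\mu_{21}$ be the Lebesgue measure, so that $\beta_w=\beta_R$. Under Assumption 2, $\beta_R$ is a convex combination of individual slopes, with observable weights. Its denominator is positive as soon as $P(R_1\ne R_2)>0$. In particular, the negative weights that ACL find under randomized paths cannot arise with $\beta_R$.

**Omitted variable bias formula.** Without Assumption 2, $\beta_R$ equals the same convex combination plus
$$\frac{\int_0^1cov\big(\delta_{21}(c,A),\;y_2(Q_2(c))-y_1(Q_1(c))\big)\,dc}{E(\Delta R\,\Delta D)}.$$
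A bias thus requires two failures at once. Some types must drift through the treatment distribution, and those types must have different outcome trends at a constant rank.

## 4 No other estimand is weakly causal

### 4.1 Characterization

This section does not impose Assumption 2. It requires only that all treatment paths be possible for all types.

**Assumption 3 (overlap).** *There are open intervals $\mathcal D_1,\dots,\mathcal D_T$ such that $D\in\mathcal D=\prod_t\mathcal D_t$. Given $A=a$, $D$ has a continuous and strictly positive density $p_a$ on $\mathcal D$, jointly measurable in $(a,d)$.*

**Theorem 2.** *If Assumption 3 holds, the weights $w$ of a fixed-effects estimand are weakly causal if and only if they are almost surely of the form (3), with each $\mu_{ts}$ concentrated on $\mathcal B_{ts}$. In particular, nonzero weakly causal weights exist if and only if some $\mathcal B_{ts}$ is nonempty.*

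Here is the intuition for necessity. Within each type, units with a very persistent treatment stay near the path formed by that type's quantiles. Along that path, an outcome evolution is a difference of two increasing functions, which can have any sign. The weights must therefore vanish on every type's quantile path. The proof shows that the weights are also additive and monotone, so they can only vary where all those paths agree.

The following lemma lets us vary the serial dependence within a type, without changing the distribution of $(A,D)$.

**Lemma 1.** *Suppose that Assumption 3 holds and that $w$ is weakly causal. Fix $t$ and a compact box $K\subset\mathcal D$. Let $q_a$ be a density with the same one-dimensional marginals as $p_a$, bounded on $K$ and equal to $p_a$ outside $K$. Let $f_a:\mathcal D_t\to[-1,1]$ be nondecreasing. If both families are jointly measurable, then for almost every $a$,*
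$$\int w_t(d)f_a(d_t)q_a(d)\,\mathrm dd\ge0.$$

**Proof**

Let $C(a)=\operatorname{ess\,sup}q_a/p_a$, which is finite and measurable. Draw a binary variable $J$ with
$$P(J=1|A,D)=\frac{q_A(D)}{C(A)p_A(D)}.$$
As the marginals agree, $P(J=1|A,D_s)=1/C(A)$ for every $s$. Thus $D_s\perp\!\!\!\perp J\mid A$.

For a measurable set $\mathcal A$ of types, let $y_t=J1\{A\in\mathcal A\}f_A$, and let $y_s=0$ for $s\ne t$. This $y$ satisfies the conditions of Definition 1, so
$$E\Big[\frac{1\{A\in\mathcal A\}}{C(A)}\int w_t(d)f_A(d_t)q_A(d)\,\mathrm dd\Big]\ge0.$$
The result follows because $\mathcal A$ is arbitrary. **QED.**

**Proof of Theorem 2**

*Sufficiency.* By Point 1 of Theorem 1, it suffices to check (5) when $u_t=0$ and $y$ is bounded. Fix a realization of the ranks, and let $f(c)=\sum_j\operatorname{sgn}(c-R_j)$. By (4),
$$\sum_tw_tf(R_t)=\sum_{t\ne s}\int I_{ts}(c)\,\big(f(R_t)-f(c)\big)\,\mu_{ts}(dc).$$
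For $c\ne R_t$, the integrand is at least $|I_{ts}(c)|$. Almost surely, $R_t$ is not an atom of any $\mu_{ts}$. As $|f|\le T$, we get $\sum_{t\ne s}\int|I_{ts}|\,d\mu_{ts}\le T\sum_t|w_t|$, which is integrable.

*Necessity.* Let $w$ be weakly causal. For almost every $a$, $\int|w_t|p_a<\infty$, so $w_t$ is locally Lebesgue integrable. Let $F_{t|a}$ and $Q_{t|a}$ be the distribution and quantile functions of $D_t$ given $A=a$. Like $F_t$ and $Q_t$, they are continuous increasing bijections between $\mathcal D_t$ and $(0,1)$. Let $K_n$ be an increasing sequence of compact boxes in $\mathcal D$ whose interiors are nonempty and cover $\mathcal D$.

*Step 1: the weights are additive.* With $f_a=1$ and $f_a=-1$, Lemma 1 gives $\int w_tq_a=0$. Let $\xi$ be a bounded function supported on $K_n$ whose one-dimensional marginals are zero. Taking $q_a=p_a$, and then $q_a=p_a+\xi\min_{K_n}p_a/(1+\sup|\xi|)$, shows that $\int w_t\xi=0$.

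Let $E_n$ denote expectation under the uniform distribution on $K_n$, and let $\Pi f=\sum_sE_n(f|d_s)-(T-1)E_n(f)$. For bounded $f$, the function $(f-\Pi f)1_{K_n}$ has zero marginals. Hence
$$0=E_n[w_t(f-\Pi f)]=E_n[(w_t-\Pi w_t)f],$$
so $w_t=\Pi w_t$ almost everywhere on $K_n$.

Additive components are unique up to constants, so they can be chosen consistently across $n$. There are thus locally integrable functions $\phi_{ts}$ such that
$$w_t(d)=\sum_{s=1}^T\phi_{ts}(d_s)\quad\text{almost everywhere.}\tag{7}$$
As $\sum_tw_t=0$, each function $\sum_t\phi_{ts}$ is almost everywhere constant.

*Step 2: an inequality.* The objects below depend measurably on $a$, and the statements hold for almost every $a$. Let $p^n_s$ be the $s$-th marginal of $p_a1_{K_n}$, and let $M_n$ be its mass. The function $p^n_s$ is continuous and positive on the $s$-th side of $K_n$, and it increases with $n$ to the density of $F_{s|a}$. Let $\epsilon_n=\sum_t\int_{\mathcal D\setminus K_n}|w_t|p_a$, so that $\epsilon_n\to0$.

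Take functions $0\le k_s\le p^n_s$ with a common integral $\kappa\in(0,M_n)$. The density
$$q_a=p_a1_{\mathcal D\setminus K_n}+\kappa^{1-T}\prod_sk_s(d_s)+(M_n-\kappa)^{1-T}\prod_s(p^n_s-k_s)(d_s)$$
has the same marginals as $p_a$. Suppose that $k_t$ is an upper tail, meaning that $k_t=p^n_t1\{d_t>x\}$ for some $x$. Apply Lemma 1 with $f_a=1\{d_t>x\}$. The third term of $q_a$ contributes nothing, and the first contributes at most $\epsilon_n$. By (7),
$$\sum_s\int\phi_{ts}k_s\ge-\epsilon_n.\tag{8}$$

For $\alpha\in(0,1)$, let $x^n_s(\alpha)$ be the $\alpha$-quantile of $p^n_s/M_n$. Let $H^n_t(\alpha)$ be the left side of (8) when every $k_s$ is the upper tail starting at $x^n_s(\alpha)$. Then (8) holds for every $t$. Moreover, $\sum_tH^n_t(\alpha)=0$, because $\sum_tw_t=0$. Therefore
$$|H^n_t(\alpha)|\le T\epsilon_n.\tag{9}$$

*Step 3: $\phi_{ts}$ is nonincreasing for $s\ne t$.* Let $\chi$ and $\chi'$ be the uniform densities on two compact subintervals of $\mathcal D_s$, lying respectively below and above some point $x$. There is $\eta=\eta(a)>0$ such that $\eta(\chi+\chi')\le p^n_s$ for all large $n$.

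Choose $\alpha$, depending on $a$ and $n$, so that $x^n_s(\alpha)=x$. Start from the upper tails defining $H^n_t(\alpha)$, and replace $k_s$ by $k_s+\eta(\chi-\chi')$. This function lies between $0$ and $p^n_s$ and has the same integral, and $k_t$ is unchanged. By (8) and (9),
$$\eta\int\phi_{ts}(\chi-\chi')\ge-(T+1)\epsilon_n.$$
Letting $n\to\infty$ gives $\int\phi_{ts}\chi\ge\int\phi_{ts}\chi'$. By Lebesgue's differentiation theorem, $\phi_{ts}$ has a nonincreasing right-continuous version.

From now on, use those versions, choose the version of $\phi_{ss}$ that makes $\sum_t\phi_{ts}$ constant everywhere, and let (7) define $w_t$ everywhere. All the $\phi_{ts}$ are then right-continuous and locally bounded.

*Step 4: the weights vanish on each type's quantile path.* Let $x^a(\gamma)=(Q_{1|a}(\gamma),\dots,Q_{T|a}(\gamma))$. The densities $p^n_s/M_n$ converge in $L^1$ to that of $F_{s|a}$, so $x^n_s(\alpha)\to Q_{s|a}(\alpha)$. For rational $\alpha<\alpha'$ in $(0,1)$, (9) gives
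$$0=\lim_n\big[H^n_t(\alpha)-H^n_t(\alpha')\big]=\sum_s\int_{Q_{s|a}(\alpha)}^{Q_{s|a}(\alpha')}\phi_{ts}\,dF_{s|a}=\int_\alpha^{\alpha'}w_t(x^a(\gamma))\,d\gamma.$$
The last integrand is right-continuous. Thus, for almost every $a$,
$$w_t(x^a(\gamma))=0\quad\text{for all }t\text{ and all }\gamma\in(0,1).\tag{10}$$

The function $\delta_{ts}(c,a)=F_{s|a}(Q_s(c))-F_{t|a}(Q_t(c))$ is continuous in $c$. Considering a countable dense subset of $\mathcal B_{ts}$ shows that, for almost every $a$, it vanishes on all of $\mathcal B_{ts}$. Call a type *regular* if it satisfies (10) and has this property for every pair of periods.

*Step 5: $\phi_{ts}$ only varies at balanced quantiles.* Let $s\ne t$ and $c\notin\mathcal B_{ts}$. As $\delta_{ts}(c,A)$ has mean zero, there are regular types $a$ and $a'$ with $\delta_{ts}(c,a)<0<\delta_{ts}(c,a')$. Let $x$ and $x'$ be the points of their quantile paths whose $t$-th coordinate is $Q_t(c)$. Then $x'_s<Q_s(c)<x_s$.

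Let $\Gamma_{ij}=\phi_{ij}(x_j)-\phi_{ij}(x'_j)$. The rows of $\Gamma$ sum to zero by (10). Its columns sum to zero because $\sum_i\phi_{ij}$ is constant. Let $N=\{j:x_j>x'_j\}$. Summing the rows in $N$ and subtracting the columns in $N$ gives
$$\sum_{i\in N,\,j\notin N}\Gamma_{ij}-\sum_{i\notin N,\,j\in N}\Gamma_{ij}=0.$$
By Step 3, the terms of the first sum are nonnegative and those of the second are nonpositive. So all are zero. As $t\notin N$ and $s\in N$, we have $\Gamma_{ts}=0$. Being monotone, $\phi_{ts}$ is constant on $[x'_s,x_s]$, a neighborhood of $Q_s(c)$.

Let $\psi_{ts}=-\phi_{ts}\circ Q_s$, and let $\mu_{ts}$ be its Stieltjes measure. We have shown that $\mu_{ts}$ is concentrated on $\mathcal B_{ts}$.

*Step 6: conclusion.* Fix $t$, $r\in(0,1)$ and a regular type $a$. Let $\gamma=F_{t|a}(Q_t(r))$ and $r_s=F_s(Q_{s|a}(\gamma))$. For $c\in\mathcal B_{ts}$,
$$r_s\ge c\iff\gamma\ge F_{s|a}(Q_s(c))=F_{t|a}(Q_t(c))\iff r\ge c.$$
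Hence $\psi_{ts}(r_s)=\psi_{ts}(r)$, and (10) becomes
$$\phi_{tt}(Q_t(r))=\sum_{s\ne t}\psi_{ts}(r).\tag{11}$$
Plugging (11) into (7) gives
$$w_t=\sum_{s\ne t}\big[\psi_{ts}(R_t)-\psi_{ts}(R_s)\big]=\sum_{s\ne t}\int I_{ts}\,d\mu_{ts}.$$
Finally, $\sum_s\phi_{st}\circ Q_t=\sum_{s\ne t}(\psi_{ts}-\psi_{st})$ is constant, which is the constraint in (3).

For the theorem's last claim, if $c\in\mathcal B_{ts}$, let $\mu_{ts}=\mu_{st}$ be a point mass at $c$ and set the other measures to zero. These weights are nonzero by Assumption 3. **QED.**

**The characterization also applies to randomized paths.** The necessity proof uses weak causality only through the conclusion of Lemma 1. When $A$ is constant, that conclusion says that signs are preserved when paths are randomly assigned with density $q$. Consider weights that, like those of FD and TWFE regressions, depend on the design only through $F_1,\dots,F_T$. Among them, only crossing weights preserve signs under randomized paths, whatever the serial dependence.

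### 4.2 When are standard regressions weakly causal?

**Corollary 1.** *Suppose that Assumption 3 holds and $E(D_t^2)<\infty$ for all $t$.*

1. *The TWFE coefficient is weakly causal if and only if the distribution of $D_t-E(D_t)$ given $A$ does not depend on $t$. The same holds for the FD coefficient, stacked with period fixed effects if $T>2$.*
2. *With $T=2$, $\beta_{D_1}$ is never weakly causal in the sense of Definition 1.*
3. *If Definition 1 is strengthened by letting $y_t$ be a nondecreasing function of $(d_{t-1},d_t)$ for $t\ge2$, then only $w=0$ satisfies it.*

**Proof**

Let $\tilde D_t=D_t-E(D_t)$ and $\tilde Q_t=Q_t-E(D_t)$. The regressions in Point 1 have $w_t=\sum_s\nu_{ts}(\tilde D_t-\tilde D_s)$, with $\nu_{ts}=1/T$ for TWFE and $\nu_{ts}=1\{|t-s|=1\}$ for FD.

Suppose that $w$ is weakly causal. Matching additive components with (3) gives $\mu_{ts}=\nu_{ts}\,dQ_s$, and shows that $\sum_s\nu_{ts}(\tilde Q_t-\tilde Q_s)$ is constant. The constant is zero, since each $\tilde Q_t$ integrates to zero. Multiplying by $\tilde Q_t$ and summing over $t$ gives $\sum_{t,s}\nu_{ts}(\tilde Q_t-\tilde Q_s)^2=0$. So all the $\tilde Q_t$ equal one function $\tilde Q$. As $Q_s$ is strictly increasing, the closed set $\mathcal B_{t,t-1}$ must be all of $(0,1)$. Thus Assumption 2 holds, and $\tilde D_t=\tilde Q(R_t)$ has a time-invariant conditional distribution.

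Conversely, that condition implies Assumption 2 and a common $\tilde Q$. Then $w$ has the form (3), with $\mu_{ts}=\nu_{ts}\,d\tilde Q$.

In Point 2, $w_2=D_2-E(D_2|D_1)$. The form (3) would require $E(D_2|D_1)=Q_2(R_1)$. That variable has the same variance as $D_2$, so $D_2$ would be a function of $D_1$. This contradicts Assumption 3.

In Point 3, $w$ has the form (3), and for $t\ge2$ Lemma 1 also holds with $f_a(d_{t-1})$ in place of $f_a(d_t)$. Then (8) holds whenever $k_{t-1}$ is an upper tail, so Step 3 can be run with $s=t$. It shows that $\phi_{tt}$ is nonincreasing. By (11), $\mu_{ts}=0$ for all $s$. Hence $w_t=0$ for $t\ge2$, and $w_1=0$ because the weights sum to zero. **QED.**

**A diagnostic for FD regressions.** Point 1 has a testable implication: the quantile functions of $D_1$ and $D_2$ must be parallel. In that case $cov(\Delta D,D_1)=-V(\Delta D)/2$. A negative correlation between $\Delta D$ and $D_1$ is therefore not by itself evidence against the FD regression. A positive one, as in ACL's application, rules out the condition in Point 1. It does not rule out Assumption 2, so $\beta_R$ remains available.

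**What the corollary does not say.** The necessity in Point 1 uses nonlinear effects. With two periods and linear effects, the Cauchy–Schwarz inequality shows that it is enough for $E(\Delta D|A)$ to be constant and $V(D_1|A)=V(D_2|A)$. Point 2 is compatible with ACL's result on $\beta_{D_1}$, because their assumption restricts the joint distribution of the path given the unobservables. Point 3 shows that dynamic effects require some further restriction.

### 4.3 Nonlinear methods cannot do better

Let $T=2$, and drop the subscripts of $I_{21}$ and $\mathcal B_{21}$. Define the Wald ratio comparing upward and downward crossers of $c$:
$$\beta(c)=\frac{E(I(c)\Delta Y)}{E(I(c)\Delta D)}.$$
Its denominator is $E[\omega_{21}(c)+\omega_{12}(c)]$, which is positive under Assumption 3.

**Theorem 3.** *Fix a distribution of $(A,D)$ satisfying Assumption 3, with $D_1$ and $D_2$ integrable. Let $\Delta Y$ be any integrable variable distributed jointly with $D$, and let $b\in\mathbb R$. The following statements are equivalent.*

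1. *$\beta(c)\ge b$ for every $c\in\mathcal B$.*
2. *For every $\epsilon>0$, there are potential outcomes satisfying Assumption 1, with $y_t(D_t)$ integrable and $y_t(d)-bd$ nondecreasing for every unit and period, that generate the distribution of $(D,\Delta Y+e(D))$ for some function $e$ with $E|e(D)|<\epsilon$.*

*The same holds with the inequality in Point 1 reversed and "nonincreasing" in Point 2.*

**Proof**

Replacing $\Delta Y$ by $\Delta Y-b\Delta D$, we may take $b=0$. The final claim follows by changing signs.

Suppose that Point 2 holds, and let $c\in\mathcal B$. Truncate $y$ at $\pm n$, apply (6), and let $n\to\infty$. This gives $E[I(c)(y_2(D_2)-y_1(D_1))]\ge0$. Thus $E(I(c)\Delta Y)\ge-\epsilon$ for every $\epsilon>0$, which is Point 1.

Suppose that Point 1 holds. Let $m=E(\Delta Y|D)$. Let $\mathcal K$ be the set of functions $E(y_2(D_2)-y_1(D_1)|D)$, with $y$ as in Definition 1. It is a convex cone in $L^1$, because one can rescale $y$ and choose between two such vectors with an independent coin.

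If $m$ were outside the closure of $\mathcal K$, the Hahn–Banach theorem would give a bounded function $z$ of $D$ with $E(zm)<0$ and $E(z\tilde m)\ge0$ for all $\tilde m\in\mathcal K$. The weights $(-z,z)$ would be weakly causal. By Theorem 2, $z=\int I(c)\mu(dc)$, with $\mu$ concentrated on $\mathcal B$. With two periods, $\int|I(c)|\mu(dc)=|z|$, so Fubini's theorem applies:
$$E(zm)=\int E(I(c)\Delta Y)\,\mu(dc)\ge0.$$
This is a contradiction.

Hence some $y$ generates a function $\tilde m\in\mathcal K$ with $E|\tilde m-m|<\epsilon$. Let $e=\tilde m-m$, and draw $\Delta Y$ from its distribution given $D$. Set $u_1=0$ and $u_2=\Delta Y+e(D)-y_2(D_2)+y_1(D_1)$. Then $E(u_2|D)=0$, and Point 2 holds. **QED.**

Up to an arbitrarily small perturbation of $E(\Delta Y|D)$, $\inf_{\mathcal B}\beta(c)$ is thus the sharp upper bound on the smallest slope in the population. Likewise, $\sup_{\mathcal B}\beta(c)$ is the sharp lower bound on the largest.

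If no quantile is balanced, Point 1 holds vacuously for every $b$. Any distribution of the data is then arbitrarily close to one where all effects are large and positive, and to one where all are large and negative. No method that is $L^1$-continuous in $E(\Delta Y|D)$ can sign the effect.

## 5 Instrumenting by the change in ranks

### 5.1 Estimation

Let $T=2$, and let $\widehat R_{g,t}=G^{-1}\sum_h1\{D_{h,t}\le D_{g,t}\}$. The IV regression of $\Delta Y_g$ on an intercept and $\Delta D_g$, with instrument $\Delta\widehat R_g$, gives
$$\widehat\beta_R=\frac{\sum_g\Delta\widehat R_g\Delta Y_g}{\sum_g\Delta\widehat R_g\Delta D_g}.$$
Its standard error must account for the estimation of the ranks. Let $v_g=\Delta Y_g-\beta_R\Delta D_g$, and let $\widehat v_g$ be the same quantity with $\widehat\beta_R$. Define
$$O_{gh}=1\{D_{h,2}\le D_{g,2}\}-1\{D_{h,1}\le D_{g,1}\},\qquad\widehat\zeta_g=\frac1G\sum_hO_{gh}(\widehat v_g-\widehat v_h).$$
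Let $\zeta_g$ be the expectation of $O_{gh}(v_g-v_h)$, for $h\ne g$, given the data of unit $g$.

**Theorem 4.** *If $\Delta Y$, $D_1$ and $D_2$ have finite second moments and $P(R_1\ne R_2)>0$, then*
$$\sqrt G(\widehat\beta_R-\beta_R)\overset d\to\mathcal N\Big(0,\frac{V(\zeta)}{[E(\Delta R\,\Delta D)]^2}\Big),\qquad\frac1G\sum_g\widehat\zeta_g^2\overset p\to V(\zeta).$$

**Proof**

By the Glivenko–Cantelli theorem and the law of large numbers, $G^{-1}\sum_g\Delta\widehat R_g\Delta D_g\to E(\Delta R\,\Delta D)>0$. Almost surely there are no ties, so $O_{gh}=-O_{hg}$ and
$$\frac1G\sum_g\Delta\widehat R_gv_g=\frac1{G^2}\sum_{g<h}O_{gh}(v_g-v_h).$$
The right side is $(G-1)/(2G)$ times a U-statistic whose kernel is square integrable, with mean $2E(\Delta R\,v)=0$. By Hoeffding (1948), $\sqrt G$ times such a U-statistic converges in distribution to $\mathcal N(0,4V(\zeta))$. The first claim follows.

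Let $\tilde\zeta_g=G^{-1}\sum_hO_{gh}(v_g-v_h)$. Conditioning on unit $g$ shows that $E(\tilde\zeta_g-\zeta_g)^2=O(1/G)$. Moreover,
$$|\widehat\zeta_g-\tilde\zeta_g|\le|\widehat\beta_R-\beta_R|\Big(|\Delta D_g|+\frac1G\sum_h|\Delta D_h|\Big).$$
Hence $G^{-1}\sum_g(\widehat\zeta_g-\zeta_g)^2\overset p\to0$, and the second claim follows from the law of large numbers. **QED.**

### 5.2 Placebo tests

Let $X$ be a square-integrable unit characteristic such that $D_t\perp\!\!\!\perp X\mid A$ in both periods. Then $E(I(c)X)=0$ at every balanced quantile: upward and downward crossers should look alike. Under Assumption 2, $\beta_R$ computed with $X$ in place of $\Delta Y$ is zero, which can be tested using Theorem 4.

### 5.3 Period-specific effects and instruments

If $\theta$ can be included in $y$ without violating Assumption 1, equation (6) can be used for one period alone. Under Assumption 2, $E(\Delta R\,Y_2)/E(\Delta R\,D_2)$ is then a convex combination of period-two slopes.

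Now suppose that $D_t=\pi_t(Z_t)$, where $Z_t$ is a continuous instrument and $\pi_t$ is a unit-specific nondecreasing function. Suppose that $Z_t\perp\!\!\!\perp(y,\pi)\mid A$, that $E(u_t|Z_1,Z_2)=0$, and that the instrument's ranks satisfy Assumption 2. Theorem 1 applies to $y_t\circ\pi_t$ and to $\pi_t$, provided that (5) holds for both. If the first stage is nonzero, instrumenting $\Delta D$ by the change in the instrument's rank again yields a convex combination of slopes of $y_t$.

## 6 Conclusion

With a continuous treatment of unrestricted persistence, a fixed-effects estimand is weakly causal exactly when it mixes comparisons of upward and downward crossers, at quantiles where selection is stable. Researchers who take first differences to remove time-invariant confounding can obtain such an estimand by instrumenting $\Delta D$ with the change in ranks.
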